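# Auto-exploration over general state spaces under realizability alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recent methods for online reinforcement learning (RL) explore automatically as long as one optimal policy mixes. Their guarantees are confined to finite state spaces and deteriorate with the number of states. We show that mixing of one optimal policy suffices on an arbitrary state space, for the long-run average cost, given any class of $N$ candidate solutions that contains the optimal one. No resets, Bellman completeness, low-rank structure or mixing of other policies is needed. If the optimal policy forgets its initial state up to a constant factor, a parameter-free method has regret $\tilde O(\sqrt{T\log N})$ along a single trajectory. If it forgets only in total variation, at rate $\rho$, and there are $A$ actions, the minimax sample complexity has exponent exactly $2+\log A/\log(1/\rho)$ in $1/\epsilon$. Exponential dependence on the mixing time is unavoidable. The method repeatedly passes control to a random candidate that is at least as optimistic as the current one, after an auction has fixed the additive constant in every candidate value function.

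**MSC subject classifications.** 90C40, 68T05, 60J05, 68Q32

## 1 Introduction

We study Markov decision processes (MDPs) with a measurable state space $\mathcal S$, a finite set of $A$ actions, and unknown transitions and costs. The goal is to minimize the long-run average cost. Data arrive in the online model, so the learner sees one trajectory and can neither restart it nor query a simulator. Its performance is measured by the regret, which is the total cost of $T$ steps minus $T$ times the optimal average cost.

Many analyses in this model assume that every policy generated by the algorithm mixes quickly. Ju and Lan [1], building on Li and Lan [2], replaced this by an assumption on a single optimal policy. They observed that a policy which gives each optimal action probability at least $\underline\pi$ imitates the optimal policy for $m$ steps with probability at least $\underline\pi^m$, and so inherits its exploration. This gives parameter-free methods with $\tilde O(\epsilon^{-2})$ sample complexity for finite discounted problems, a property they call *auto-exploration*.

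Their bounds are exponential in the mixing time. Even with linear features, the bounds grow polynomially with $|\mathcal S|$, and the features must represent the action-value function of every iterate. Ju and Lan ask whether auto-exploration extends to average costs and to general state spaces, and whether the mixing assumption can be dropped.

The theory of general function approximation does handle large state spaces, but its hypotheses involve many policies or many functions. Examples are low Bellman rank [3], or Bellman completeness together with an eluder or coverability condition [4, 5, 6]. The minimal hypothesis is *realizability*, which asks only that the class contain the optimal solution. By itself it is known to be insufficient [7, 8]. This leaves the question of what can be learned when both assumptions, on representation and on exploration, concern the optimal policy alone.

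### 1.1 Contributions and paper outline

The learner is given $N$ candidates, each consisting of a policy and a relative value function with range in $[0,H]$. One candidate is optimal, and the others are arbitrary. Let $d=\lceil1+\ln N\rceil$. Suppose the $m$-step distributions of the optimal policy from any two states agree within a factor $K$. We give a method that knows neither $m$ nor $K$ and has, with high probability, regret
$$
\tilde O\big(HK^2A^{3m}\sqrt{dT}\big).
$$
See Corollary 3.5. The corresponding sample complexity is $\tilde O(\epsilon^{-2})$, with no dependence on the size of $\mathcal S$. The mixing condition is the dimension-free form of the one in [1], so this addresses their first two questions together. We know of no earlier polynomial rate under these assumptions that is logarithmic in $N$.

Second, we determine what happens under mixing in total variation, which is weaker on infinite spaces. If the optimal policy mixes at rate $\rho$ and $\zeta=\ln A/\ln(1/\rho)$, the optimal regret exponent is
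$$
\frac{1+\zeta}{2+\zeta}.
$$
See Corollary 3.6 and Theorem 4.1(c). The same two results give the exact price of not knowing $\rho$.

Third, a factor $A^{\Omega(m)}$ is necessary, and without a bound on the mixing time the regret can be $\Omega(T/\log T)$. See Theorem 4.1(a) and (b). At this level of generality, the last question of [1] therefore has a negative answer.

The method is a *relay*. A randomly drawn candidate acts for a few steps and then hands control to a random candidate whose value at the current state is no larger. Such handovers cost nothing, and every short stretch tests all the candidates that would have acted identically. The difficulty is that control may drift toward a tiny set of very optimistic candidates, after which each stretch tests almost nobody. To prevent this, we use the additive constant that is free in every relative value function. An auction sets these constants so that no candidate is often among the most optimistic on a sample of states. Mixing then returns the optimal candidate to an ordinary position in the ranking, whatever state it starts from.

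The results are statistical: the running time is polynomial in $N$ and not in $\log N$. Unlike [1], we bound the cost incurred along the trajectory and do not output one stationary policy.

Section 2 gives the setting and constructs the prices. Section 3 presents and analyzes the relay. Section 4 proves the lower bounds, and Section 5 concludes.

### 1.2 Other related works

*Online RL under weak exploration assumptions.* For finite MDPs, Q-learning and actor-critic have been analyzed when just one policy is irreducible [9, 10]. Recent single-trajectory results for the average cost in finite MDPs include [11, 12]. Azar, Lazaric and Brunskill [13] compete with the best of $N$ policies while constraining only the best one, but their regret is polynomial in $N$.

*Learning from realizability.* Xie and Jiang [14] learn from offline data under realizability when every transition distribution is dominated by the data distribution. Mhammedi, Foster and Rakhlin [15] use coverability of all policies and a simulator that can revisit states. Reusing random trajectories gives logarithmic dependence on $N$ with no structural assumption, at a cost exponential in the horizon [16]. An exponent of the form $2+\zeta$ was found by Hu and Wager [17] for a different problem, off-policy evaluation in partially observed models.

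*Origins of the techniques.* Switching to a policy of smaller value is classical when the values are correct [18], and letting hypotheses bid for control goes back at least to Baum [19]. Our prices come from an ascending auction in the style of [20]. Their out-of-sample analysis uses the random committee argument of [21]. The charges are importance-weighted losses as in [22], with a logarithmic transform related to [23], accumulated as in Page's test [24]. The hard instances refine the usual tree construction [7]. The new steps are the balancing of ranks by additive constants and its combination with randomized handovers.

### 1.3 Notation

We write $[N]=\{1,\dots,N\}$ and $A=|\mathcal A|\ge2$. For a horizon $T$ and a failure probability $\delta\in(0,1)$, let
$$
\Lambda:=\lceil\ln(4HT^2/\delta)\rceil ,
$$
so that $\log_2T\le\Lambda$. The notation $\tilde O(\cdot)$ hides absolute constants and a fixed power of $\Lambda$. Total variation distance is $\|\mu-\nu\|_{\rm tv}=\sup_E|\mu(E)-\nu(E)|$. All sets and functions are measurable.

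## 2 Balanced prices for candidate value functions

### 2.1 Background on average-cost MDPs

At time $t=0,\dots,T-1$ the learner sees $s_t$ and chooses $a_t\in\mathcal A$. It then receives a pair $(c_t,s_{t+1})$ whose conditional law given the past depends only on $(s_t,a_t)$. The cost $c_t\in[0,1]$ has mean $c(s_t,a_t)$, and $s_{t+1}\sim P(\cdot|s_t,a_t)$. The initial state is arbitrary.

Candidate $j\in[N]$ consists of a policy $\pi_j:\mathcal S\to\mathcal A$ and a function $h_j:\mathcal S\to[0,H]$, where $H\ge1$. Let $P_j$ be the transition kernel of $\pi_j$, and define the unknown number
$$
J_j:=\sup_{s}\big\{c(s,\pi_j(s))+P_jh_j(s)-h_j(s)\big\}. \tag{1}
$$
By telescoping, $J_j$ is an upper bound on the long-run average cost of $\pi_j$. In particular $J_j\ge0$.

**Assumption 2.1 (realizability).** Some candidate $(\pi^*,h^*)$ and some number $J^*$ satisfy
$$
J^*+h^*(s)=\min_a\{c(s,a)+Ph^*(s,a)\}\qquad\text{for all }s,
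$$
and $\pi^*(s)$ attains the minimum.

Then $J^*$ is the optimal average cost, and (1) equals $J^*$ for this candidate. A class of action-value functions containing $Q^*=c+Ph^*-J^*$ yields such candidates through greedy policies and minima over actions. Our upper bounds compare with $J_j$ for any mixing candidate $j$, so they also cover suboptimal comparators and inexact value functions.

### 2.2 Mixing of a single policy

**Definition 2.2.** Let $m\ge1$ be an integer, $K\ge1$ and $\kappa\ge0$. Candidate $j$ is *$(m,K,\kappa)$-mixing* if
$$
P_j^m(x,E)\le K\,P_j^m(y,E)+\kappa\qquad\text{for all }x,y\in\mathcal S,\ E\subseteq\mathcal S .
$$

We call the case $\kappa=0$ *ratio mixing*. It holds whenever the $m$-step distributions have densities bounded above and below with respect to one measure. The assumption of [1], imposed on $\pi_j$, gives $\frac12\nu\le P_j^m(x,\cdot)\le\frac32\nu$, where $\nu$ is the stationary distribution and $m$ is their mixing parameter $\bar b$. It therefore implies $(\bar b,3,0)$-mixing.

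We say that $j$ *mixes at rate* $\rho\in(0,1)$ *with constant* $C$ if
$$
\|P_j^t(x,\cdot)-P_j^t(y,\cdot)\|_{\rm tv}\le C\rho^t\qquad\text{for all }x,y,t. \tag{2}
$$
Such a candidate is $(m,1,C\rho^m)$-mixing for every $m$.

### 2.3 Bids, ranks and prices

From here until Theorem 3.4, every $h_j$ is rounded down to a multiple of $1/T$. This increases $J_j$ by at most $1/T$.

Let $\mathcal V\subseteq[N]$ have size $V\ge1$, and let $M$ be a power of two with $4\le M\le\sqrt T$. Given *prices* $(b_j)_{j\in\mathcal V}$, define the *bid* and the *rank* of $j\in\mathcal V$ at $s$ by
$$
v_j(s):=h_j(s)+b_j,\qquad r_j(s):=\frac{|\{i\in\mathcal V:v_i(s)\le v_j(s)\}|}{V}.
$$
A small rank means that few candidates are as optimistic as $j$. Put
$$
\phi(r):=\min\{1/r,M\},\qquad\Phi:=2+\ln M .
$$
Note that $\Phi<M$ and $\Phi+1\le\Lambda$. For a finitely supported distribution $\hat\mu$ on $\mathcal S$, the *load* of $j$ is $\int\phi(r_j)\,d\hat\mu$. Prices are *balanced* if every load is at most $\Phi$.

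**Lemma 2.3.** Start from $b=0$. While some candidate has load greater than $\Phi$, raise the price of the first such candidate by $1/T$. This procedure stops after at most $\Phi VHT$ raises. The final prices are balanced, and $|v_i(s)-v_j(s')|\le4H$ for all $i,j\in\mathcal V$ and $s,s'\in\mathcal S$.

The proof is a potential argument and is given in Appendix A.

### 2.4 Mixing implies that ranks recover

Balance is a property of a sample. We now show that it carries over to the states a mixing candidate reaches from any starting point. Define
$$
w_j(s):=\begin{cases}1/r_j(s)&\text{if }r_j(s)\ge1/M,\\ 1&\text{otherwise,}\end{cases}
\qquad
\theta:=2\kappa+\frac{16\Lambda^2KA^m}{M}. \tag{3}
$$

**Proposition 2.4.** Let $j$ be $(m,K,\kappa)$-mixing with $m\le\Lambda$. From any state, take $T_0:=2M^2d\Lambda$ uniformly random actions, and let $\hat\mu$ be the empirical distribution of the $T_0$ states reached. With probability at least $1-e^{-\Lambda}$, the following holds for every $\mathcal V\ni j$, all balanced prices on $\mathcal V$, and all $x\in\mathcal S$:
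$$
P_j^m\big(x,\{r_j<1/M\}\big)\le\theta,\qquad P_j^mw_j(x)\le\Lambda M\theta .
$$

*Proof.* Let $\mathcal E$ consist of all intersections of at most $M$ sets of the form $\{h_i-h_j>y\}$, with $i\in[N]$ and $y\in\mathbb R$. Each $h_i-h_j$ takes at most $2HT+1$ values. Hence $|\mathcal E|\le(4HTN)^M$, and
$$
\ln|\mathcal E|+\Lambda\le2Md\Lambda=T_0/M .
$$

Fix $E\in\mathcal E$ and let $p_E=A^{-m}\inf_yP_j^m(y,E)$. Consider the states at times $m,2m,\dots,nm$, where $n=\lfloor T_0/m\rfloor\ge T_0/(2m)$. The kernel of the uniform policy is at least $P_j/A$. So, given the history $m$ steps earlier, each of these states lies in $E$ with probability at least $p_E$. The number $S_E$ of those that do therefore satisfies
$$
\mathbb E\,e^{-S_E}\le\big(1-(1-e^{-1})p_E\big)^n\le e^{-np_E/2}.
$$
By Markov's inequality and a union bound, with probability at least $1-e^{-\Lambda}$ we have $S_E\ge np_E/2-T_0/M$ for all $E\in\mathcal E$. Since $S_E\le T_0\hat\mu(E)$, Definition 2.2 then gives
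$$
P_j^m(x,E)\le\kappa+4mKA^m\big(\hat\mu(E)+1/M\big)\qquad\text{for all }x\text{ and }E\in\mathcal E. \tag{4}
$$

Suppose (4) holds. Fix $\mathcal V\ni j$, balanced prices, and an integer $1\le k\le M$. Draw $k$ members of $\mathcal V$ independently and uniformly. Let $E$ be the set of states at which all of them bid strictly more than $j$. Then $E\in\mathcal E$, and a given state $s$ belongs to $E$ with probability
$$
(1-r_j(s))^k\le\min\{1,1/(kr_j(s))\}\le\phi(r_j(s))/k .
$$
Averaging (4) over the draw and using balance,
$$
\int(1-r_j)^k\,dP_j^m(x,\cdot)\le\kappa+4mKA^m(\Phi+1)/k .
$$
The integrand is at least $1/2$ wherever $r_j\le1/(2k)$. With $\Gamma:=8\Lambda^2KA^m$, we obtain
$$
P_j^m\big(x,\{r_j\le1/(2k)\}\big)\le2\kappa+\Gamma/k .
$$
Taking $k=M/2$ proves the first claim. For the second, note that $w_j\le2+2\sum_{k=1}^{M/2}\mathbf 1\{r_j\le1/(2k)\}$. Hence
$$
P_j^mw_j(x)\le2+2\kappa M+2\Gamma(1+\ln M)\le2\kappa M+2\Gamma\Phi\le\Lambda M\theta.\qquad\square
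$$

## 3 Auto-exploration with general function approximation

### 3.1 The relay for a given target

Fix a budget $B\in(0,T]$, with default value $B=\sqrt{T/d}$. A triple $(m,q,M)$ of positive integers is *admissible* if
$$
M\ge4\text{ is a power of two},\qquad M^2\le B,\qquad 32A^{mq}M\le B .
$$
There are at most $\Lambda^3$ admissible triples, and each has $mq\le\Lambda$. Set
$$
Z:=16(H+\Lambda),\qquad\alpha:=4ZA^{mq}/B .
$$
Algorithm 1 tries to sustain a target average cost $J\in[0,2]$. It keeps a debt $D_j$ for each candidate and a set $\mathcal U$ of *solvent* candidates.

---

**Algorithm 1.** Relay$(J,m,q,M)$

1. *Sample.* Take $T_0=2M^2d\Lambda$ uniformly random actions and form $\hat\mu$. Set $\mathcal U=[N]$ and $D_j=0$ for all $j$.

2. *New stage.* If $\mathcal U=\varnothing$, stop. Otherwise set $\mathcal V=\mathcal U$ and compute prices on $\mathcal V$ by Lemma 2.3. Set the *pool* to $\mathcal C=\mathcal V$.

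3. *Leg.* Draw a *leader* $I$ uniformly from $\mathcal C$. From the current state $s$, follow $\pi_I$ in blocks of $m$ steps. End the leg as soon as a block finishes at a state where $r_I\ge1/M$, or after $q$ blocks. Let $s'$ be the last state.

4. *Charges.* Let $\mathcal G$ be the set of members of $\mathcal C$ that, as leader, would have taken the same actions along the observed path and ended the leg at the same time. Put $W=V/|\mathcal G|$. For $j\in\mathcal G$ let
$$
Y_j=\sum_{t\in\text{leg}}(c_t-J)+h_j(s')-h_j(s)+\alpha w_j(s')+4H\,\mathbf 1\{r_j(s')<1/M\},
$$
and $y_j=\frac12+Y_j/Z$. For every $j\in[N]$ let
$$
X_j=\mathbf 1\{j\in\mathcal G\}\ln\big(1+\min\{1,Wy_j/B\}\big)-\mathbf 1\{j\in\mathcal C\}\frac{V}{2B|\mathcal C|}.
$$
Update $D_j\leftarrow\max\{0,D_j+X_j\}$, and remove $j$ from $\mathcal U$ if $D_j>\Lambda$.

5. *Handover.* If $|\mathcal V\setminus\mathcal U|\ge V/(2M)$, go to Step 2. Otherwise set
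$$
\mathcal C=\begin{cases}\{i\in\mathcal U:v_i(s')\le v_I(s')\}&\text{if }r_I(s')\ge1/M,\\ \mathcal U&\text{otherwise,}\end{cases}
$$
and go to Step 3.

---

Bids and ranks always refer to the set $\mathcal V$ and the prices of the current stage. We call a leg *forced* if it ends with $r_I(s')<1/M$. The last two terms of $Y_j$ are fees. The first pays for the variance caused by leaving a small pool to the next leg, and the second pays for a forced handover.

Since $\alpha w_j\le\alpha M\le Z/8$, we have $|Y_j|\le2\Lambda+5H+Z/8\le Z/2$. Thus $y_j\in[0,1]$. Also $X_j\le1$, and $X_j=0$ once $j$ has been removed. Thus $D_j\le\Lambda+1$ at all times.

Fewer than $V/(2M)$ members of $\mathcal V$ are insolvent when a pool is formed in Step 5. That pool therefore has at least $Vr_I(s')/2$ members in the first case and at least $V/2$ in the second. So the pool is never empty. Whether or not a new stage begins, the next leg satisfies
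$$
V/|\mathcal C|\le2w_I(s'), \tag{5}
$$
where the right side refers to the leg just completed.

**Lemma 3.1.** Condition on the history before a leader is drawn. Let $\omega$ be the path of states, actions and costs in that leg, and let $\mathbb E^j$ denote expectation when $j$ leads. Then:

(a) Given $\omega$, the leader is uniform on $\mathcal G$.

(b) $\mathbb E\,W\le2A^{mq}\,V/|\mathcal C|$.

(c) $\mathbb E\big[W\mathbf 1\{j\in\mathcal G\}\,g(\omega)\big]=(V/|\mathcal C|)\,\mathbb E^jg(\omega)$ for $j\in\mathcal C$ and bounded $g$.

*Proof.* Each fixed action sequence of length $m,2m,\dots$, or $qm$ induces a law on paths from $s$. Let $\Omega$ be the sum of these laws. Its total mass is $\sum_{i\le q}A^{im}\le2A^{mq}$. When $j\in\mathcal C$ leads, the path has density $\mathbf 1\{j\in\mathcal G(\omega)\}$ with respect to $\Omega$. The joint law of the leader and the path is therefore
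$$
|\mathcal C|^{-1}\mathbf 1\{j\in\mathcal G(\omega)\}\,\Omega(d\omega).
$$
This gives (a), and shows that $\omega$ has density $|\mathcal G|/|\mathcal C|$. Multiplying this density by $W=V/|\mathcal G|$ gives (b) and (c). $\square$

### 3.2 The cost of a run

A run meets its target for as long as any candidate is solvent. This requires no assumption on the MDP or on the candidates.

**Proposition 3.2.** With probability at least $1-e^{-\Lambda}$, for every $t\le T$ not exceeding the length of the run, the first $t$ steps of Algorithm 1 cost at most $tJ+R_0$, where
$$
R_0:=3Z\big(\Lambda dB+\sqrt{T\Lambda}\big).
$$

*Proof.* Index the legs by $k$, and consider the first $n\le T$ of them. Let $w^{(k)}\ge1$ be the value of $w_I(s')$ in leg $k$, and let $w^{(0)}=1$.

**Step 1: The total charge is small.** Let $e(j)\le n$ be the last leg at whose start $j$ is solvent. Every sum $\sum_{k=i}^{e(j)}X_{j,k}$ is at most the debt of $j$ after leg $e(j)$, and hence at most $\Lambda+1$. The weights $1/V_k$ are nondecreasing, so summation by parts gives
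$$
\sum_{k\le n}\frac{X_{j,k}}{V_k}\le\frac{\Lambda+1}{V_{e(j)}} .
$$
Order the candidates by decreasing $e(j)$. If $j$ is the $i$-th, then the first $i$ candidates are all solvent at the start of leg $e(j)$, so $V_{e(j)}\ge i$. Therefore
$$
\sum_{k\le n}\frac1{V_k}\sum_jX_{j,k}\le(\Lambda+1)\sum_{i=1}^N\frac1i\le(\Lambda+1)d. \tag{6}
$$

**Step 2: The charges control the leaders.** For $x\ge0$ we have $\ln(1+\min\{1,x\})\ge x(1-\min\{1,x\})$. Applying this with $x=Wy_j/B$ and using $y_j\in[0,1]$ shows that, in each leg,
$$
\frac BV\sum_jX_j\ \ge\ \frac1{|\mathcal G|}\sum_{j\in\mathcal G}\frac{Y_j}Z-\min\{1,W/B\}. \tag{7}
$$
Let $\mathbb E_k$ denote expectation given the history before the leader $I_k$ is drawn. Define
$$
\xi_k=\frac{Y_{I_k,k}}Z-\frac1{|\mathcal G_k|}\sum_{j\in\mathcal G_k}\frac{Y_{j,k}}Z+\min\{1,W_k/B\}-\mathbb E_k\min\{1,W_k/B\}.
$$
By Lemma 3.1(a), these are martingale differences, and $|\xi_k|\le2$. By the maximal Azuma–Hoeffding inequality, with probability at least $1-e^{-\Lambda}$ we have $\sum_{k\le n}\xi_k\le3\sqrt{T\Lambda}$ for all $n\le T$. We work on this event.

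Lemma 3.1(b) and (5) give $\mathbb E_kW_k/B\le\alpha w^{(k-1)}/Z$. Moreover $\sum_{k\le n}w^{(k-1)}\le\sum_{k\le n}w^{(k)}$. Combining these facts with (6) and (7),
$$
\sum_{k\le n}\big(Y_{I_k,k}-\alpha w^{(k)}\big)\le Z(\Lambda+1)dB+3Z\sqrt{T\Lambda}. \tag{8}
$$

**Step 3: The bids telescope.** Let $F$ be the number of forced legs, and let $x_k,x_k'$ be the first and last states of leg $k$. By the definition of $Y_j$,
$$
\sum_{k\le n}\sum_{t\in\text{leg }k}(c_t-J)=\sum_{k\le n}\big(Y_{I_k,k}-\alpha w^{(k)}\big)-4HF+\sum_{k\le n}\big[v_{I_k}(x_k)-v_{I_k}(x_k')\big].
$$
Within a stage, the last sum equals the first bid minus the last bid, plus the handover terms $v_{I_{k+1}}(x_k')-v_{I_k}(x_k')$. A handover term is nonpositive unless leg $k$ is forced, and any two bids in a stage differ by at most $4H$. The last sum is therefore at most $4HF$ plus $4H$ per stage.

Each completed stage multiplies $V$ by at most $1-1/(2M)$, so there are at most $1+2M\ln N\le2Md$ stages. The initial sample and an unfinished leg account for at most $T_0+\Lambda$ further steps. Since $8HMd+T_0+\Lambda\le Z\Lambda dB$, the claim follows from (8). $\square$

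### 3.3 A mixing candidate stays solvent

The next result shows that a mixing candidate can afford its fees.

**Proposition 3.3.** Let $j$ be $(m,K,\kappa)$-mixing, let $(m,q,M)$ be admissible, and suppose that
$$
J\ge J_j+\varepsilon,\qquad\text{where }\ \varepsilon:=\alpha q\Lambda M\theta+4H\theta^q .
$$
With probability at least $1-(T+1)e^{-\Lambda}$, candidate $j$ stays solvent during the first $T$ legs of Relay$(J,m,q,M)$.

*Proof.* Condition on a sample for which the conclusion of Proposition 2.4 holds. Consider a leg with $j\in\mathcal C$. Suppose that $j$ leads, and let $\sigma\ge1$ be the length of the leg. By (1) and optional stopping,
$$
\mathbb E^j\Big[\sum_{t\in\text{leg}}(c_t-J)+h_j(s')-h_j(s)\Big]\le(J_j-J)\,\mathbb E^j\sigma\le-\varepsilon .
$$
The leg is forced only if $q$ successive blocks end in $\{r_j<1/M\}$. By Proposition 2.4 and the Markov property, this has probability at most $\theta^q$. The state $s'$ is the endpoint of one of at most $q$ blocks, so $\mathbb E^jw_j(s')\le q\Lambda M\theta$. Hence $\mathbb E^jY_j\le0$, that is, $\mathbb E^jy_j\le1/2$.

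Lemma 3.1(c) now gives, conditionally on the history before the leg,
$$
\mathbb E\,e^{X_j}\le\Big(1+\frac{V}{B|\mathcal C|}\mathbb E^jy_j\Big)\exp\Big(-\frac V{2B|\mathcal C|}\Big)\le1 .
$$
If $j\notin\mathcal C$, then $X_j=0$. So for each starting leg $i$, the process $\exp(\sum_{k=i}^nX_{j,k})$ is a nonnegative supermartingale in $n$. By Ville's inequality, it ever exceeds $e^\Lambda$ with probability at most $e^{-\Lambda}$. A positive debt after leg $n$ equals $\sum_{k=i}^nX_{j,k}$ for some $i$. A union bound over $i\le T$ completes the proof. $\square$

### 3.4 A parameter-free method

It remains to find the target and the triple. A *trial* with target $J$ runs Algorithm 1 with each admissible triple in turn, moving on whenever a run stops. The trial *fails* if all of these runs stop. Let $R:=\lceil\Lambda^3R_0\rceil$.

---

**Algorithm 2.** Set $\underline J=0$ and $\eta=1$. Repeat the following until $T$ steps have been taken.

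1. Run a trial with target $\underline J+\eta$ for at most $R/\eta$ steps.
2. If it fails, set $\underline J\leftarrow\min\{1,\underline J+\eta\}$ and then $\eta\leftarrow\min\{1,2\eta\}$. Otherwise call it a *success* and set $\eta\leftarrow\eta/2$.

---

If no triple is admissible, the algorithm acts arbitrarily. With the default budget, its only inputs are the candidates, $T$ and $\delta$.

**Theorem 3.4.** Let $j$ be $(m,K,\kappa)$-mixing, let $(m,q,M)$ be admissible, and let $\theta$ be as in (3). From any initial state, with probability at least $1-\delta$, Algorithm 2 satisfies
$$
\sum_{t=0}^{T-1}c_t-TJ_j\ \le\ O\Big(H\Lambda^6\Big[dB+\sqrt T+T\Big(\frac{A^{mq}M\theta}{B}+\theta^q\Big)\Big]\Big),
$$
where the implied constant is absolute.

*Proof.* Here $J_j$ denotes the value before rounding. Put $J^\dagger=J_j+1/T+\varepsilon$, with $\varepsilon$ from Proposition 3.3. We show that
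$$
\sum_{t<T}(c_t-J^\dagger)\le20\Lambda R. \tag{9}
$$
The theorem then follows from the definitions of $R$ and $\varepsilon$, since $Z\le32H\Lambda$ and $q\le\Lambda$. We may assume $J^\dagger<1$, because otherwise (9) is trivial.

At most $T$ runs are started, and an interrupted run is an initial segment of an uninterrupted one. Apply Propositions 3.2 and 3.3 to each run, conditionally on its past. The total probability of error is at most $T(T+2)e^{-\Lambda}\le\delta$. Outside that event, two facts hold:

* A trial of length $t$ with target $J$ costs at most $tJ+R$.
* No trial with target at least $J^\dagger$ fails.

By the second fact, $g:=J^\dagger-\underline J$ is always nonnegative, and every failure has $\eta<g<1$. Each failure therefore doubles $\eta$ and lowers $g$ by the old value of $\eta$. Since $\eta$ starts at 1 and never exceeds 1, there are no more failures than successes.

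A trial of length $t\le R/\eta$ contributes at most $R+t(\eta-g)$ to (9). This is at most $R$ for a failure, $R(2-g/\eta)$ for a success, and $2R$ for the last, unfinished trial. Charging each failure to a different success,
$$
\sum_{t<T}(c_t-J^\dagger)\le2R+R\sum_{\text{successes}}(3-g/\eta).
$$
Only successes with $g<3\eta$ contribute positively, and each contributes at most $3R$. Between two successes with the same $\eta$ there is a failure with step $\eta/2$, which lowers $g$ by $\eta/2$. So each value of $\eta$ has at most six successes with $g<3\eta$. A success requires $R/\eta\le T$, which leaves at most $\Lambda$ values of $\eta$. The total is at most $2R+18\Lambda R$, which proves (9). $\square$

We now specialize to the two notions of mixing. Under Assumption 2.1, write $\mathrm{Reg}(T)=\sum_{t<T}c_t-TJ^*$.

**Corollary 3.5 (ratio mixing).** Suppose Assumption 2.1 holds and $\pi^*$ is $(m,K,0)$-mixing. With probability at least $1-\delta$,
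$$
\mathrm{Reg}(T)\le\tilde O\big(H\,[\,dB+K^2A^{3m}T/B\,]\big).
$$
The default budget gives $\tilde O(HK^2A^{3m}\sqrt{dT})$. If $m$ and $K$ are known, tuning $B$ gives $\tilde O(HK\sqrt{A^{3m}dT})$.

*Proof.* If $B<1024A^{3m}$, the bound follows from $\mathrm{Reg}(T)\le T$. Otherwise take $q=2$, and let $M$ be the largest power of two not exceeding $\sqrt{B/A^m}$. This triple is admissible, since $32A^{2m}M\le32\sqrt{A^{3m}B}\le B$. We have $M\theta=16\Lambda^2KA^m$ and $\theta^2\le1024\Lambda^4K^2A^{3m}/B$. Apply Theorem 3.4 and use $\sqrt T\le B+T/B$. $\square$

The order $\sqrt{dT}$ cannot be improved. It is already necessary for realizable contextual bandits [25], which are $(1,1,0)$-mixing.

**Corollary 3.6 (total variation mixing).** Suppose Assumption 2.1 holds and $\pi^*$ satisfies (2). Let $\zeta=\ln A/\ln(1/\rho)$ and $2\le B\le T$. With probability at least $1-\delta$,
$$
\mathrm{Reg}(T)\le H\Lambda^{O(\sqrt{\ln T})}\big[dB+TB^{-1/(1+\zeta)}\big],
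$$
where the implied constant depends only on $A$, $C$ and $\rho$. In particular, if $H$ and $1/\delta$ are at most polynomial in $T$, then $B=(T/d)^{(1+\zeta)/(2+\zeta)}$ gives
$$
\mathrm{Reg}(T)\le H\,d^{\frac1{2+\zeta}}\,T^{\frac{1+\zeta}{2+\zeta}+o(1)} .
$$

*Proof.* Define $x>0$ by $(A/\rho)^x=B$, so that $\rho^x=B^{-1/(1+\zeta)}$. Take $m=\lceil\sqrt{\ln T}\rceil$ and $q=\lceil x/m\rceil$. Let $M$ be the least power of two that is at least $4(A/\rho)^m$. With $K=1$ and $\kappa=C\rho^m$, we have $\theta\le C'\rho^m$ for $C'=2C+4\Lambda^2$. Thus
$$
A^{mq}/B\le A^m\rho^x,\qquad M\theta\le8C'A^m,\qquad\theta^q\le(C')^q\rho^x .
$$
Both $m$ and $q$ are $O(\sqrt{\ln T})$, and $\sqrt T\le B+T\rho^x$. So Theorem 3.4 gives the claim when the triple is admissible. If it is not admissible, then $\rho^x\ge1/B>M^{-2}$ or $\rho^x>1/(32A^mM)$. In either case the claim follows from $\mathrm{Reg}(T)\le T$. $\square$

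Both proofs use Assumption 2.1 only to identify $J_j$ with $J^*$. The same bounds hold against $TJ_j$ for any mixing candidate $j$.

### 3.5 Linear function approximation

Suppose that $Q^*(s,a)=\langle u^*,\varphi(s,a)\rangle$ with $\varphi(s,a)\in\mathbb R^k$, $\|\varphi\|_2\le1$ and $\|u^*\|_2\le H/2$. Nothing is assumed about the value functions of other policies. Let $\pi^*$ be greedy for $Q^*$ under a fixed tie-breaking order. For $u$ in a $1/T$-net of the ball, put $Q_u=\langle u,\varphi\rangle$ and $h_u=\min_aQ_u(\cdot,a)+H/2$. There are three ways to obtain a finite class.

*Finite state spaces.* The greedy policy of a parameter is determined by the signs of at most $|\mathcal S|A^2$ linear forms on $\mathbb R^k$. So there are $(|\mathcal S|A)^{O(k)}$ greedy policies. Pair each of them with each $h_u$. One pair has policy $\pi^*$ and $J_j\le J^*+2/T$. Both corollaries then hold with $d=O(k\ln(|\mathcal S|AHT))$.

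*General state spaces with a gap.* Suppose every action other than $\pi^*(s)$ is worse in $Q^*$ by at least $g\in(0,1]$. Refine the net to radius $\min\{1/T,g/3\}$ and use greedy policies. The nearest net point has policy $\pi^*$, so both corollaries hold with $d=O(k\ln(HT/g))$.

*General state spaces without a gap.* Append to the state a uniformly random ordering of $\mathcal A$, drawn afresh at every step. Let $\pi_u$ choose the first action with $Q_u(s,a)\le\min_{a'}Q_u(s,a')+2/T$. For the nearest net point, $J_j\le J^*+4/T$, and $\pi^*(s)$ is chosen with probability at least $1/A$. Suppose $\pi^*$ satisfies (2), and choose $m$ with $C\rho^m\le1/2$. Then any two $m$-step distributions of $\pi_u$ on $\mathcal S$ overlap in mass at least $A^{-m}/2$. So this candidate mixes at rate $(1-A^{-m}/2)^{1/m}$. Corollary 3.6 gives a polynomial rate with $d=O(k\ln(HT))$, although with a worse exponent.

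## 4 Lower bounds

In this section, a *family* is a set of finite MDPs with a common transition kernel, together with one class of $N$ candidates with $H=2$. Assumption 2.1 must hold for every member. The bounds apply to all algorithms, including those that know the family.

**Theorem 4.1.** Fix $A\ge2$.

(a) Let $\ell\ge1$ and $T\ge(\ell+1)A^\ell$. There is a family with $N=A^\ell$ whose optimal candidates are $(2\ell+2,2,0)$-mixing, and on which the worst-case expected regret is at least
$$
\frac1{320}\sqrt{\frac{(A^\ell-1)T}{\ell+1}}-2 .
$$

(b) For every $T\ge1$ there is a family with $N\le A^2T$ on which the worst-case expected regret is at least $\dfrac{T}{320(\log_AT+3)}-2$.

(c) Let $\rho\in(0,1)$ and $0<\zeta'<\zeta=\ln A/\ln(1/\rho)$. There are constants $C,m_0,c_0>0$ such that, for all $1\le B\le T$, some family has the following properties.

* It has $N\le B/c_0$, and its optimal candidates mix at rate $\rho$ with constant $C$.
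* The optimal candidate of one member $\mathcal M_0$ is also $(m_0,2,0)$-mixing.
* Any algorithm with expected regret at most $B$ on $\mathcal M_0$ has expected regret at least $c_0TB^{-1/(1+\zeta')}-2$ on some member.

Taking $B=T^{(1+\zeta')/(2+\zeta')}$ in (c) shows that no exponent below $(1+\zeta)/(2+\zeta)$ is valid for all constants $C$. More generally, (c) matches Corollary 3.6 for every budget. For example, a method with regret $T^{1/2+o(1)}$ under ratio mixing has exponent at least $1-1/(2+2\zeta)$ under (2). The default budget attains this exponent for all $\rho$ at once.

### 4.1 A labeled tree with exits

Fix positive integers $\ell,n,L$ with $L\ge2$ or $n=1$. Fix also $p\in(0,1]$ and $\beta\in(0,1/4]$. Call one action $0$.

At the *root*, whatever the action, the process enters level 1 with probability $p$ and otherwise stays. On entering a level, it receives a uniformly random label from $[L]$. The learner then spends $\ell$ steps spelling a word in $\mathcal A^\ell$. The word $0^\ell$ leads back to the root. Any other word leads to the next level or, after level $n$, to a *leaf*. A leaf returns to the root in one step. The state records all labels and actions since level 1 was entered, so there are
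$$
N_0=\big(L(A^\ell-1)\big)^n
$$
leaves.

Every step outside a leaf costs $1/2$. In $\mathcal M_0$, every leaf has Bernoulli cost with mean $1/2+\beta$. For a leaf $z$, the MDP $\mathcal M_z$ changes the mean at $z$ to $1/2-\beta$.

In $\mathcal M_z$, a state is *live* if its record is a prefix of $z$. The policy $\pi_z$ plays the next action of $z$ at live states within a level, and plays $0$ everywhere else. The policy $\pi_0$ always plays $0$.

Let $\tau$ be the hitting time of the root. Under these policies, a newly entered level is left through the exit unless its label keeps the state live, which has probability at most $1/L$. So if $G$ counts the further levels entered before $\tau$, then from any state
$$
\tau\le\ell(1+G)+1,\qquad\Pr\{G>k\}\le L^{-k},\qquad\mathbb E\tau\le3\ell+1. \tag{10}
$$
Let $\bar\tau\ge\ell$ be the mean of $\tau$ under $\pi_z$ from the entrance of level 1, and put
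$$
\Delta:=\frac{\beta L^{-n}}{1/p+\bar\tau}.
$$

**Lemma 4.2.** In $\mathcal M_z$, the optimality equation holds with policy $\pi_z$ and $J^*=1/2-\Delta$. In $\mathcal M_0$, it holds with policy $\pi_0$ and $J^*=1/2$. In each case $h^*$ can be taken with range in $[0,5\beta]$.

The verification is in Appendix B. These $N=N_0+1$ solutions form the candidate class.

**Lemma 4.3.** If an algorithm has expected regret at most $N_0/(128\beta)$ on $\mathcal M_0$, then it has expected regret at least $T\Delta/16-2$ on some member of the family.

*Proof.* Let $n_z$ count the visits to leaf $z$. The expected regret on $\mathcal M_0$ is $\mathrm{Reg}_0=\beta\sum_z\mathbb E_0n_z$. We may assume $\mathrm{Reg}_0\le T\Delta/16$.

Choose $z$ with $\mathbb E_0n_z\le\mathrm{Reg}_0/(\beta N_0)$, and let $k=\lceil T\Delta/(4\beta)\rceil$. Markov's inequality gives $\Pr_0\{n_z\ge k\}\le1/4$. By the chain rule, the relative entropy of the trajectory law under $\mathcal M_0$ with respect to its law under $\mathcal M_z$ is
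$$
\mathbb E_0n_z\cdot2\beta\ln\frac{1+2\beta}{1-2\beta}\le16\beta^2\,\mathbb E_0n_z\le\frac18 .
$$
Pinsker's inequality then gives $\Pr_z\{n_z<k\}\ge1/2$.

Let $\sigma$ be the time just after the $k$-th visit to $z$, or $T$ if there is no such visit. In $\mathcal M_z$, the expected regret before $\sigma$ is at least
$$
\Delta\,\mathbb E_z\sigma-\beta k\ge T\Delta/4-\beta .
$$
By the optimality equation, the expected regret from $\sigma$ onward is at least $-5\beta$. The total is at least $T\Delta/4-2$. $\square$

### 4.2 Proof of Theorem 4.1

We first record a criterion for ratio mixing. Suppose a policy reaches the root within $k$ steps from every state, and $p\le1/(4k)$. From any state $x$, the probability $u_t(x)$ of being at the root at time $t\in[k,2k]$ then lies in $[1/2,1]$. The last visit to the root up to time $2k$ occurs in $[k,2k]$. Hence the law at time $2k$ is $\sum_{t=k}^{2k}u_t(x)\lambda_t$, for nonnegative measures $\lambda_t$ that do not depend on $x$. Such a policy is therefore $(2k,2,0)$-mixing.

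*Parts (a) and (b).* Take $n=L=1$ and $p=1/(4\ell+4)$. The criterion applies with $k=\ell+1$. We have $N_0=A^\ell-1$ and $\Delta=\beta/(5\ell+5)$.

For (a), take $\beta=\frac14\sqrt{N_0(\ell+1)/T}$. For (b), take $\beta=1/4$ and $\ell=\lceil\log_AT\rceil+1$. In both cases $N_0/(128\beta)\ge T\Delta/16$. By Lemma 4.3, the worst-case expected regret is at least $T\Delta/16-2$, which gives the stated bounds.

*Part (c).* For $\ell\ge2$, set
$$
t_0=\ell(\ell+2),\qquad L=\lceil2\rho^{-(\ell+2)}\rceil,\qquad p=\frac{\rho^{t_0}}{2t_0},\qquad\beta=\frac14 .
$$
As $\ell\to\infty$, the ratio $\ln(A^\ell-1)/\ln L$ tends to $\zeta$. Fix $\ell$ so that this ratio is at least $\zeta'$. Then $L^n\le N_0^{1/(1+\zeta')}$ for every $n$.

By (10), $\Pr\{\tau>t_0\}\le L^{-\ell}\le\rho^{t_0}/2$. Once at the root, the chain leaves within $t_0$ steps with probability at most $pt_0=\rho^{t_0}/2$. So from every state it is at the root at time $t_0$ with probability at least $1-\rho^{t_0}$. The maximal total variation distance between two starting states is submultiplicative in time, so (2) holds with $C=\rho^{-t_0}$. The policy $\pi_0$ reaches the root within $2\ell$ steps and $p\le1/(8\ell)$, so it is $(4\ell,2,0)$-mixing. None of these constants depends on $n$.

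Choose the least $n\ge1$ with $N_0\ge32B$. Then $N_0\le32LA^\ell B$ and $N_0/(128\beta)\ge B$. Moreover,
$$
\Delta\ge\frac{(32LA^\ell B)^{-1/(1+\zeta')}}{4(1/p+3\ell+1)} .
$$
Lemma 4.3 completes the proof. $\square$

## 5 Conclusion

Realizability and mixing of one optimal policy are together enough for average-cost learning along a single trajectory in any state space. Ratio mixing yields $\tilde O(\epsilon^{-2})$ sample complexity. Mixing in total variation yields the exponent $2+\zeta$, and this exponent cannot be improved.

Several questions remain open. The first is whether the prices and pools can be implemented through an optimization oracle, without enumerating the class. The second is the correct constant in the factor $A^{\Theta(m)}$, where our upper and lower bounds differ. The third is whether comparable guarantees hold when the candidates are policies alone, so that there are no values to bid with.

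## Appendix A Missing details from Section 2

*Proof of Lemma 2.3.* Let $\bar\phi=\frac1V\sum_{k=1}^V\phi(k/V)$. Since $\phi$ is nonincreasing, $\bar\phi\le\int_0^1\phi=\Phi-1$. Write $v_{(1)}(s)\le\dots\le v_{(V)}(s)$ for the sorted bids, and define
$$
\Psi(b)=\int\sum_{k=1}^V\phi(k/V)\,v_{(k)}(s)\,\hat\mu(ds)-\bar\phi\sum_{j\in\mathcal V}b_j .
$$
We have $\Psi(0)\ge0$. The weights and the sorted bids are oppositely ordered, so Chebyshev's sum inequality bounds the inner sum by $\bar\phi\sum_jv_j(s)$. Hence $\Psi(b)\le\bar\phi VH$ for all $b$.

Consider a raise of $b_j$. At each state, sort the bids with $j$ last among its ties, so that $j$ has position $Vr_j(s)$. All bids are multiples of $1/T$, so this order is still sorted after the raise. Therefore $\Psi$ increases by
$$
\frac1T\Big(\int\phi(r_j)\,d\hat\mu-\bar\phi\Big)>\frac1T .
$$
This proves the bound on the number of raises. The final prices are balanced by the stopping rule.

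It remains to bound the bids. Let $k=\lceil V/\Phi\rceil$, and let $b_{(k)}$ be the $k$-th smallest price. This number never decreases during the procedure.

If $b_j\ge b_{(k)}+H$, then at every state $j$ bids at least as much as each of the $k$ cheapest candidates. Then $r_j\ge1/\Phi$ everywhere, so $b_j$ is not raised. Consequently $b_j\le b_{(k)}+H+1/T$ throughout.

If $b_j<b_{(k)}-H$ at termination, then $r_j\le(k-1)/V<1/\Phi$ everywhere. Since $M>\Phi$, the load of $j$ would exceed $\Phi$, which is impossible.

The final prices thus lie in an interval of length $2H+1/T\le3H$, and all bids lie in an interval of length $4H$. $\square$

## Appendix B Missing details from Section 4

*Proof of Lemma 4.2.* In $\mathcal M_z$, let $J=1/2-\Delta$, and define under $\pi_z$
$$
h(s)=\mathbb E_s\sum_{t<\tau}(c_t-J)=\Delta\,\mathbb E_s\tau+\beta\Pr{}_s\{\text{a leaf other than }z\text{ is visited before }\tau\}-\beta\Pr{}_s\{z\text{ is visited before }\tau\}.
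$$
Away from the root, $J+h=c+P_{\pi_z}h$ holds by construction. For $1\le i\le n+1$, let $\bar h_i$ be the mean of $h$ at the state entered once the first $i-1$ levels of $z$ have been completed. From the entrance of level 1, the policy visits $z$ with probability $L^{-n}$ and visits no other leaf. So
$$
\bar h_1=\Delta\bar\tau-\beta L^{-n}=-\Delta/p ,
$$
which is the same equation at the root. Also $\bar h_i=\Delta\ell+\bar h_{i+1}/L$ for $i\le n$. By induction, $\bar h_i<0$ for all $i$.

We next check that $\pi_z$ minimizes $c-J+Ph$ at every state. Actions have no effect at the root or at a leaf. Consider a state in level $i$ with $k$ letters of the word still to be played. Any action after which $z$ cannot be reached before the root has value at least $\Delta k$. There are three cases.

* If the state is live, the action of $\pi_z$ has value $\Delta k+\bar h_{i+1}<\Delta k$, and every other action makes $z$ unreachable.
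* If the state is not live and the letters played so far in this level are all $0$, action $0$ has value exactly $\Delta k$.
* If the state is not live and a nonzero letter has been played in this level, all actions have the same value.

Thus $(J,h)$ solves the optimality equation with minimizer $\pi_z$. Since $\Delta\le\beta/(\ell+1)$, (10) gives $-\beta\le h\le4\beta$, and we take $h^*=h+\beta$. The same argument applies to $\mathcal M_0$, with $\Delta$ replaced by $0$ and no live states. $\square$
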